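\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\qbinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_{q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Skew Howe duality and rigidity of the $q$-Krawtchouk polynomial ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skew $(GL_n,GL_k)$ Howe duality and two positive specializations $x,y$ of the characters define a random Young diagram in the $n\times k$ rectangle. Nazarov, Nikitin and Sarafannikov showed that principal specializations give the $q$-Krawtchouk ensemble. We prove that for $n,k\ge2$ the measure is an orthogonal polynomial ensemble, or has a Hermitian kernel, or is merely negatively correlated in all external fields, only if $x$ and $y$ are geometric progressions with the same ratio. We then let $n,k$ grow proportionally, with piecewise Lipschitz specializations bounded away from zero. The limit variance of polynomial linear statistics keeps its $q$-Krawtchouk form, up to a change of coordinate, exactly when the two specializations are related by a reflection in a circle. Such pairs form an infinite-dimensional family. For every other pair the total variation distance to all orthogonal polynomial ensembles, with arbitrary weights and monotone lattices, stays bounded away from zero.
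\end{abstract}

\section*{Introduction and main results}

A multiplicity-free action of a pair of groups turns a positive specialization of their characters into a random Young diagram. Schur--Weyl duality gives in this way the measures studied by P.~Biane \cite{Bi}, and symmetric Howe duality gives the Schur measures of A.~Okounkov \cite{Ok}. Skew Howe duality \cite{Ho} states that, up to a twist by the determinant,
\[
\bigwedge\left(\C^n\otimes(\C^k)^*\right)\cong\bigoplus_\lambda V_{GL_n}(\lambda)\otimes V_{GL_k}(\bar\lambda'),
\]
where $\lambda$ lies in the $n\times k$ rectangle and $\bar\lambda'$ is the conjugate of its complement. For positive $x_i,y_j$ it leads to the measure
\begin{equation}\label{eq:mu}
\mu_{n,k}(\lambda)=\frac{s_\lambda(x_1,\dots,x_n)\,s_{\bar\lambda'}(y_1,\dots,y_k)}{\prod_{i,j}(x_i+y_j)},
\end{equation}
which goes back to \cite{GTW}. We encode $\lambda$ by the set $I$ of the points $a_i=\lambda_i+n-i$ in $\Omega=\{0,\dots,N\}$, where $N=n+k-1$.

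For constant specializations \eqref{eq:mu} is the Krawtchouk ensemble \cite{Jo,NPS}. Nazarov, Nikitin and Sarafannikov \cite{NNS} found that for $x_i=q^{i-1}$, $y_j=q^{\pm(j-1)}$ it is a $q$-Krawtchouk ensemble. The difference equation for the polynomials gave them the discrete sine kernel, by the method of Borodin and Olshanski \cite{BO}. The three-term recurrence gave them a central limit theorem with variance $\sum l|\widehat f_l|^2$, by a theorem of Breuer and Duits \cite{BD17}. Later Betea, Nazarov, Nikitin and Scrimshaw \cite{BNNS} extended the sine kernel and the limit shape to piecewise smooth specializations, using a non-symmetric contour integral kernel. Nikitin \cite{Ni} used the polynomials to find the edge limit at fixed $q$.

To our knowledge it has not been determined for which other specializations the polynomial structure, or the form of the variance, survives. A non-symmetric formula for the kernel does not decide this, since one process has many kernels. We answer both questions.

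We compare \eqref{eq:mu} with three classes of probability measures $\nu$ on subsets of $\Omega$. The class $\mathcal O$ of orthogonal polynomial ensembles consists of the measures
\[
\nu(I)\propto\prod_{a,b\in I,\ a<b}(\xi_a-\xi_b)^2\prod_{a\in I}W(a),\qquad |I|=n,
\]
with any strictly monotone real lattice $\xi_0,\dots,\xi_N$ and any positive weight $W$. The class $\mathcal H$ consists of the determinantal measures that admit a Hermitian kernel. The class $\mathcal R$ consists of the Rayleigh measures: for all positive numbers $e_a$ (an external field) and all $a\ne b$, the events $a\in I$ and $b\in I$ are non-positively correlated under the measure proportional to $\nu(I)\prod_{a\in I}e_a$. We have $\mathcal O\subset\mathcal H\subset\mathcal R$, the second inclusion by \cite[Proposition 3.5]{BBL}. The definition shows that $\mathcal R$ is closed under limits, under restriction to a subset of sites, and under conditioning on the states of some sites.

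Let $\X\subset\R^\Omega$ be spanned by the sequences $a\mapsto a^rx_i^a$, where $r\ge 0$ is less than the multiplicity of $x_i$ in $x$. Let $\Y$ be spanned in the same way by $a\mapsto a^r(-y_j)^a$. The projection $\mathbf K$ onto $\X$ along $\Y$ is a correlation kernel of \eqref{eq:mu}.

\begin{Th}[Rigidity of the $q$-Krawtchouk ensemble]\label{th:rigid}
Let $n,k\ge2$ and $x_i,y_j>0$. The following are equivalent:
\begin{enumerate}
\item[(i)] after reordering, $x_i=x_1q^{i-1}$ and $y_j=y_1q^{j-1}$ for some $q\in(0,1]$;
\item[(ii)] $\mu_{n,k}\in\mathcal O$;
\item[(iii)] $\mu_{n,k}\in\mathcal H$;
\item[(iv)] $\mu_{n,k}\in\mathcal R$;
\item[(v)] $\mathbf K$ commutes with a tridiagonal matrix whose entries next to the diagonal are all non-zero.
\end{enumerate}
In this case $\mu_{n,k}$ is the $q$-Krawtchouk ensemble with $p=q^{1-2n}y_1/x_1$, or a Krawtchouk ensemble if $q=1$.
\end{Th}

So the only possible extension of \cite[Theorem 1]{NNS} is to let $p$ be arbitrary, and the Jacobi operator used there for the local limit exists in no other case. The failure can be extreme. Write $\dist(\mu,\mathcal C)$ for the infimum of the total variation distances from $\mu$ to the members of a class $\mathcal C$.

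\begin{cor}\label{cor:exp}
There is $\kappa>0$ such that for every even $n$ some positive $x,y$ satisfy $\dist(\mu_{n,n},\mathcal R)\ge1-2e^{-\kappa n}$.
\end{cor}

This is optimal up to the value of $\kappa$: point masses are Rayleigh, so the distance never exceeds $1-4^{-n}$.

The next two results are asymptotic and use the following assumption.

\medskip\noindent\textbf{Assumption A.} \emph{We have $n\to\infty$, $k/n\to c\in(0,\infty)$, and $x_i=\varphi(i/n)+o(1)$, $y_j=\psi(j/k)+o(1)$ uniformly in $i,j$. The functions $\varphi,\psi$ are bounded below by a positive constant, and $[0,1]$ is a finite union of non-degenerate intervals on which they are Lipschitz.}

\medskip
Put $\alpha=\varphi_*(ds)$, $\beta=c\,\psi_*(ds)$, $S_+=\operatorname{supp}\alpha$, $S_-=-\operatorname{supp}\beta$, and
\[
T(z)=\int\frac{z\,\alpha(du)}{z-u}+\int\frac{z\,\beta(du)}{z+u}.
\]
The real values of $T$ on the upper half-plane $\HH$ form an open set $\B\subset(0,1+c)$. Its components are called \emph{bands}. They are the intervals where the limit shape is not frozen \cite{BNNS}.

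The reflection in a circle or line orthogonal to $\R$ acts on $\R$ by $\sigma(u)=u_0+\rho^2/(u-u_0)$ or $\sigma(u)=2u_0-u$. We call $(\alpha,\beta)$ a \emph{mirror pair} if some such circle or line separates $S_+$ from $S_-$, and
\begin{equation}\label{eq:mirror}
\sigma(S_+)=S_-,\qquad \beta=(-\sigma)_*\left(\frac{u\,\sigma'(u)}{\sigma(u)}\,\alpha(du)\right).
\end{equation}
For absolutely continuous measures this says that the densities of $\alpha$ and $\beta$ with respect to $du/u$ agree at $u$ and $-\sigma(u)$.

\begin{Th}[Range of the $q$-Krawtchouk variance]\label{th:clt}
Under Assumption A, let $f$ be a real polynomial and $X_f=\sum_if(a_i/n)$. Then $X_f-\E X_f$ converges in distribution to $\mathcal N(0,\V(f))$, with $\V$ given by \eqref{eq:V}. There exist an interval $\Lambda$ and a $C^1$ diffeomorphism $\xi\colon\Lambda\to[-2,2]$ such that
\begin{equation}\label{eq:BD}
\V(f)=\sum_{l\ge1}l|\widehat f_l|^2,\qquad\widehat f_l=\frac1{2\pi}\int_0^{2\pi}f\bigl(\xi^{-1}(2\cos\theta)\bigr)e^{-il\theta}d\theta,
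\end{equation}
for all such $f$, if and only if $(\alpha,\beta)$ is a mirror pair.
\end{Th}

Every $\alpha$ has mirror partners. Take any circle with $S_+$ on one side and $\sigma(S_+)\subset(-\infty,0)$, and define $\beta$ and $c=\beta(\R)$ by \eqref{eq:mirror}. The choice $\sigma(u)=-u$ gives $k=n$, $y=x$ with an arbitrary profile. The choice $\sigma(u)=-1-u$ gives, for instance, $x=(1^{6l},2^{6l})$, $y=(2^{3l},3^{4l})$, where the exponents are multiplicities. So the variance formula of \cite[Theorem 3]{NNS} holds on an infinite-dimensional family of measures that are not polynomial ensembles. Outside the mirror family, polynomial ensembles do not even approximate the measure.

\begin{Th}[Lower bound in total variation]\label{th:tv}
Let Assumption A hold. If $(\alpha,\beta)$ is not a mirror pair, then
\[
\liminf_{n\to\infty}\dist(\mu_{n,k},\mathcal O)>0.
\]
If there are at least two bands, then also $\liminf_{n\to\infty}\dist(\mu_{n,k},\mathcal H)>0$.
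\end{Th}

The competing lattices and weights may depend on $n$ arbitrarily. The first bound applies to the principal specializations $x_i=e^{\gamma i/n}$, $y_j=e^{\delta j/n}$ as soon as $|\gamma|\ne|\delta|$, whereas for $|\gamma|=|\delta|$ the distance is zero. The second applies, for example, to $x=(1^{l},300^{l})$, $y=(1^{2l})$.

Section \ref{sec:rigid} reduces Theorem \ref{th:rigid} to the equality case of a sumset inequality. Section \ref{sec:fluct} expresses the variance through a curve in the hyperbolic plane and proves Theorem \ref{th:clt}. Section \ref{sec:tv} proves Theorem \ref{th:tv}. The questions that remain open are listed at the end.

\section{Negative correlations and geometric progressions}\label{sec:rigid}

This section contains the proofs of Theorem \ref{th:rigid} and Corollary \ref{cor:exp}.

The numbers $\bar\lambda'_j+k-j$ form the set $\Omega\setminus I$ \cite[I.(1.7)]{Ma}. By the bialternant formula, in its confluent form when parameters repeat, the positive numbers $P_I=s_\lambda(x)$ are Pl\"ucker coordinates of $\X$. Likewise $\Y$ has coordinates $(-1)^{\sum_{a\notin I}a}s_{\bar\lambda'}(y)$ on the sets $\Omega\setminus I$. The signs cancel on passing to the orthogonal complement, so $Q_I=s_{\bar\lambda'}(y)$ are Pl\"ucker coordinates of $\Y^\perp$. Since $\mu_{n,k}(I)\propto P_IQ_I$, the Cauchy--Binet formula shows that $\R^\Omega=\X\oplus\Y$ and that $\mathbf K$ is a correlation kernel.

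All implications pass through one condition: there are non-zero complex numbers $w_0,\dots,w_N$ with
\begin{equation}\label{eq:w}
\sum_{a\in\Omega}w_af(a)g(a)=0\qquad\text{for all }f\in\X,\ g\in\Y.
\end{equation}
By dimension, this means that $\mathbf w=\diag(w_a)$ maps $\X$ onto $\Y^\perp$, after complexification. Equivalently,
\begin{equation}\label{eq:w2}
Q_I=\mathrm{const}\cdot P_I\prod_{a\in I}w_a\qquad\text{for all }I.
\end{equation}

\paragraph{(iv) implies \eqref{eq:w}.}
Take a set $J$ of $n-2$ sites and four further sites $a<b<c<d$. Write $\mu_{ab},P_{ab},Q_{ab}$ for the values at $J\cup\{a,b\}$, and so on. Condition on $I\setminus\{a,b,c,d\}=J$, and apply a field equal to $e$ at $b$ and to $1$ elsewhere. Non-positive correlation of the sites $a$ and $c$ reads
\[
e\,\mu_{ac}\mu_{bd}\le(e\mu_{ab}+\mu_{ad})(e\mu_{bc}+\mu_{cd}).
\]
Dividing by $e$ and minimizing over $e>0$ gives
\begin{equation}\label{eq:four}
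\mu_{ac}\mu_{bd}\le\left(\sqrt{\mu_{ab}\mu_{cd}}+\sqrt{\mu_{ad}\mu_{bc}}\right)^2.
\end{equation}
Four-point constraints of this type are familiar for stable polynomials \cite{Br}. On the other hand we have the Pl\"ucker relations
\[
P_{ac}P_{bd}=P_{ab}P_{cd}+P_{ad}P_{bc},\qquad Q_{ac}Q_{bd}=Q_{ab}Q_{cd}+Q_{ad}Q_{bc},
\]
in which all terms are positive. Multiplying them and applying the Cauchy--Schwarz inequality gives the reverse of \eqref{eq:four}. So equality holds and the two relations are proportional. For $R_I=Q_I/P_I$ this says $R_{ab}R_{cd}=R_{ac}R_{bd}=R_{ad}R_{bc}$.

Consequently, for any two sites $a,b$, the ratio $R_{J'\cup\{a\}}/R_{J'\cup\{b\}}$ does not change when one element of the $(n-1)$-set $J'\subset\Omega\setminus\{a,b\}$ is replaced. It is therefore a function $r(a,b)$. Since $k\ge2$, the set $J'$ can be chosen to avoid any three sites, and so $r(a,b)r(b,c)=r(a,c)$. Hence $r(a,b)=w_a/w_b$ for some positive $w_a$, which gives \eqref{eq:w2}.

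\paragraph{(v) implies \eqref{eq:w}.}
Let $D$ be the tridiagonal matrix, and choose non-zero $w_a$ with $w_aD_{a,a+1}=w_{a+1}D_{a+1,a}$. Then $D^{\top}\mathbf w=\mathbf wD$. The first basis vector is cyclic for $D$, so $\mathbf K$ is a polynomial in $D$ and $\mathbf K^\top\mathbf w=\mathbf w\mathbf K$. For $f\in\X$ and $g\in\Y$ we get $f^\top\mathbf wg=f^\top\mathbf K^\top\mathbf wg=f^\top\mathbf w\mathbf Kg=0$.

\paragraph{\eqref{eq:w} implies (i).}
Let $x^{(1)}<\dots<x^{(r)}$ and $y^{(1)}<\dots<y^{(s)}$ be the distinct parameters, with multiplicities $m_i$ and $m'_j$. Condition \eqref{eq:w} says precisely that the polynomial $w(z)=\sum w_az^a$, of degree $N$, vanishes at each point $-x^{(i)}y^{(j)}$ to order at least $m_i+m'_j-1$. We count these zeros as in the classical proof of the inequality $|A+B|\ge|A|+|B|-1$ and of its equality case \cite[Chapter 1]{Na}.

Take a path from $(1,1)$ to $(r,s)$ in which each step increases $i$ or $j$ by one. The products $x^{(i)}y^{(j)}$ strictly increase along it, and the corresponding orders add up to
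\[
N+\sum_{\text{steps in }i}(m'_j-1)+\sum_{\text{steps in }j}(m_i-1).
\]
So for every path both sums vanish, and the path lists all zeros of $w$.

If $r=s=1$, we have (i) with $q=1$. If $r\ge2$, a path can make a step in $i$ at any $j$, so all $m_j'=1$. Then $s=k\ge2$, and in the same way all $m_i=1$. The case $s\ge2$ is symmetric. Finally, two paths that differ in one point give $x^{(i+1)}y^{(j)}=x^{(i)}y^{(j+1)}$ for all $i<n$, $j<k$. This is (i).

\paragraph{(i) implies (ii) and (v).}
The polynomial $w(z)=\prod_{l=0}^{N-1}(z+x_1y_1q^l)$ has the required zeros. By the $q$-binomial theorem its coefficients are
\[
w_a=(x_1y_1)^{N-a}q^{\binom{N-a}2}\qbinom Na,
\]
and \eqref{eq:w2} gives $\mu_{n,k}(I)\propto P_I^2\prod_{a\in I}w_a$. For $q<1$ the space $\X$ consists of the sequences $(x_1q^{n-1})^ag(q^{-a})$, where $g$ is a polynomial of degree less than $n$. Hence $\mu_{n,k}$ is the polynomial ensemble on the lattice $q^{-a}$ with the weight
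\[
(x_1q^{n-1})^{2a}w_a\propto p^{-a}q^{\binom a2-aN}\qbinom Na,\qquad p=q^{1-2n}y_1/x_1.
\]
This is the $q$-Krawtchouk weight, and $y_1/x_1=1,\ q^{1-k}$ are the two cases of \cite{NNS}. For $q=1$ we get the lattice $a$ and the weight $\binom Na(x_1/y_1)^a$.

By \eqref{eq:w}, $\mathbf K$ is the $\mathbf w$-orthogonal projection onto $\X$. After a diagonal conjugation it is therefore a spectral projection of the second order difference operator of these polynomials \cite[(14.15.5), (9.11.5)]{KLS}. This gives (v). Since (ii)$\Rightarrow$(iii)$\Rightarrow$(iv), Theorem \ref{th:rigid} is proved.

\paragraph{Proof of Corollary \ref{cor:exp}.}
Let $\mu^0$ be the measure $\mu_{2,2}$ for $x=(1,2)$, $y=(1,3)$. It is not Rayleigh, and the Rayleigh measures $\nu$ on four sites form a compact set. So $\sum_I\sqrt{\mu^0(I)\nu(I)}\le\varrho$ for all of them, with some $\varrho<1$.

Let $n=2m$, $x=(M^l,2M^l)_{l=1}^m$, $y=(M^l,3M^l)_{l=1}^m$, and let $M\to\infty$. Put $l(a)=l$ if $a$ is the $(2l-1)$-th or $2l$-th smallest element of $I$ or of $\Omega\setminus I$. By the Laplace expansion, the weight $\det(x_i^a)_{a\in I}\det(y_j^a)_{a\notin I}$ is asymptotic to $M^{\sum_a a\,l(a)}$ times the product of the corresponding $2\times2$ minors for $(1,2)$ and $(1,3)$. Each value of $l(a)$ occurs four times, so the exponent is maximal exactly when $l(a)$ is non-decreasing. Thus $\mu_{n,n}$ tends to the product $(\mu^0)^{\otimes m}$ over consecutive blocks of four sites.

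For $\nu\in\mathcal R$, the law of a block given the preceding blocks is Rayleigh. Summing over the blocks from the last to the first, we get
\[
\sum_I\min\left((\mu^0)^{\otimes m}(I),\nu(I)\right)\le\sum_I\sqrt{(\mu^0)^{\otimes m}(I)\,\nu(I)}\le\varrho^m.
\]
It remains to take $M$ so large that $\mu_{n,n}$ is within $\varrho^m$ of the product.

\section{Fluctuations and mirror pairs}\label{sec:fluct}

We turn to Theorem \ref{th:clt}. Assumption A is in force from now on.

\paragraph{Cumulants.}
Gaussian fluctuations with a free field covariance are known for many measures of Schur type \cite{BG,BK}, and the new part of Theorem \ref{th:clt} is the classification. We include a short derivation of the variance by the difference operator method of \cite{BC}.

Let $D_\tau$ be the sum over $i$ of the substitutions $x_i\mapsto\tau x_i$. It multiplies $\det(x_i^{a_j})$ by $Y_\tau=\sum_j\tau^{a_j}$. By the residue theorem it multiplies a function $\prod_{i<j}(x_i-x_j)\prod_iH(x_i)$ by
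\[
\frac1{\tau-1}\oint\frac{H(\tau z)}{H(z)}\prod_i\frac{\tau z-x_i}{z-x_i}\,\frac{dz}{2\pi iz},
\]
where the contour encloses the $x_i$ and no other singularity. Under the integral sign the result again has product form, so the rule can be iterated. Start from the dual Cauchy identity, where $H(z)=\prod_j(z+y_j)$, and put $F(z)=\prod_i(z-x_i)\prod_j(z+y_j)$. For $\tau_l$ close to $1$ we get
\[
\E\prod_{l=1}^rY_{\tau_l}=\oint\!\cdots\!\oint\prod_{l<j}\left(1+\frac{(\tau_l-1)(\tau_j-1)z_lz_j}{(\tau_lz_l-z_j)(z_l-\tau_jz_j)}\right)\prod_{l=1}^r\frac{F(\tau_lz_l)}{(\tau_l-1)F(z_l)}\frac{dz_l}{2\pi iz_l}.
\]
The contours are fixed, disjoint and nested, and surround $S_+$ in the right half-plane. By continuity the formula also holds when the $x_i$ repeat.

Expand the first product as a sum over graphs on $\{1,\dots,r\}$. The integrals factor over components, so the joint cumulant is the sum over connected graphs. Take $\tau_l=e^{\varepsilon_l/n}$ with complex $|\varepsilon_l|=1$. Then $F(\tau_lz)/F(z)\to e^{\varepsilon_lT(z)}$ uniformly. Each vertex contributes $O(n)$ and each edge $O(n^{-2})$, so the cumulant is $O(n^{2-r})$. Extracting Taylor coefficients in the $\varepsilon_l$, we see that the cumulants of $X_f$ of order $r\ge3$ tend to zero and that the variance tends to
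\begin{equation}\label{eq:V}
\V(f)=\oint\!\!\oint\frac{f(T(z))f(T(w))}{(z-w)^2}\frac{dz\,dw}{(2\pi i)^2}
=\frac1{8\pi^2}\oint\!\!\oint\left(\frac{f(T(z))-f(T(w))}{z-w}\right)^2dz\,dw.
\end{equation}
This proves the first assertion of the theorem. With $S=S_+\cup S_-$, the last integrand is a holomorphic form on $(\widehat\C\setminus S)^2$, including the diagonal and infinity.

\paragraph{The curve.}
Let $\Gamma=\{z\in\HH:T(z)\in\R\}$. Let $\check\beta$ be the image of $\beta$ under $u\mapsto-u$, and put $\varpi(du)=u\,(\alpha+\check\beta)(du)$. Then
\[
T(z)=1+c+\int\frac{\varpi(du)}{z-u},\qquad\im T(z)=-h(z)\im z,\qquad h(z)=\int\frac{\varpi(du)}{|z-u|^2}.
\]
By the Lipschitz condition, the $\varepsilon$-neighborhood of a point of $S$ has $|\varpi|$-mass at least $\mathrm{const}\cdot\varepsilon$ for small $\varepsilon$. Hence $h(z)\to\pm\infty$ as $z\to S_\pm$. On $\R\setminus S$ we have $h=-T'$, so $h$ has finitely many real zeros.

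Differentiation under the integral gives $\partial_\vartheta h(re^{i\vartheta})<0$ for $0<\vartheta<\pi$. Let $\vartheta(r)$ be the unique zero of $h(re^{i\vartheta})$ in $(0,\pi)$, if there is one. Otherwise put $\vartheta(r)=0$ if $h(r)\le0$, and $\vartheta(r)=\pi$ if $h(-r)\ge0$. The path $re^{i\vartheta(r)}$ is continuous and avoids $S$. It consists of real segments and of finitely many analytic arcs, which make up $\Gamma$ and end on $\widehat\R$. There is at least one arc, because $\vartheta>0$ on $S_+$ and $\vartheta<\pi$ on $-S_-$.

On $\Gamma$ we have $\re(zT'(z))=\partial_\vartheta\im T>0$ and $d\log r=\re\bigl(1/(zT')\bigr)\,dT$. So $T$ increases with $r$ on the arcs. It also increases on the real segments, since $T'=-h$ there. Thus $T$ strictly increases from $0$ to $1+c$ along the path, and it maps the arcs bijectively onto the bands. Let $z\colon\B\to\Gamma$ be the inverse map, which is analytic with non-zero derivative. (For $x=(1^l,300^l)$, $y=(1^{2l})$ one has $h(11)<0$. So $\vartheta(11)=0$, and there are at least two bands.)

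Deforming $\vartheta(r)$ linearly to $\pi/2$ shows that the path and its conjugate form a closed curve homotopic in $\widehat\C\setminus S$ to a loop around $S_+$. Move both contours in \eqref{eq:V} onto this curve. The real segments cancel, and the four products of $\Gamma$ and $\overline\Gamma$ give
\begin{equation}\label{eq:m}
\V(f)=\frac12\iint_{\B^2}(f(s)-f(t))^2\,m(s,t)\,ds\,dt,\qquad m=-\frac1{2\pi^2}\,\partial_s\partial_tG,
\end{equation}
where
\[
G(s,t)=\log\left|\frac{z(s)-\overline{z(t)}}{z(s)-z(t)}\right|=\log\coth\frac{d_\HH(z(s),z(t))}2
\]
and $d_\HH$ is the hyperbolic distance. The case $f(s)=s$ shows that $(s-t)^2m$ is integrable, so \eqref{eq:m} extends $\V$ continuously to $C^1$ functions. For $f,g$ with disjoint supports the associated bilinear form is $-\iint f(s)g(t)\,m(s,t)\,ds\,dt$.

The function $G+\log|s-t|$ is analytic on $\B^2$, so
\begin{equation}\label{eq:diag}
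m(s,t)=\frac1{2\pi^2(s-t)^2}+\text{an analytic function}.
\end{equation}
Also $G>0$, and for fixed $t$ we have $G(s,t)\to0$ as $s$ tends to an end of a band. For disjoint intervals $[s,s'],[t,t']\subset\B$,
\[
2\pi^2\int_s^{s'}\!\!\int_t^{t'}m=G(s',t)+G(s,t')-G(s,t)-G(s',t').
\]
If the intervals lie in different bands, send $s'$ and then $t'$ to the right ends of their bands. The limit is $-G(s,t)<0$. Therefore
\begin{equation}\label{eq:one}
m\ge0\quad\Longrightarrow\quad\text{there is only one band.}
\end{equation}
If there is one band and $s'<t$, sending $s$ and $t'$ to its two ends gives $G(s',t)$. So in that case $m$ determines $G$.

\paragraph{Geodesics.}
We claim that the following are equivalent:
\begin{enumerate}
\item[(a)] $(\alpha,\beta)$ is a mirror pair;
\item[(b)] $\Gamma$ is a geodesic of $\HH$;
\item[(c)] there is one band, and for some monotone $\omega\colon\B\to(0,\infty)$
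\[
G(s,t)=G_\omega(s,t):=\log\frac{\omega(s)+\omega(t)}{|\omega(s)-\omega(t)|}.
\]
\end{enumerate}
Condition (c) says that $d_\HH(z(s),z(t))=|\log\omega(s)-\log\omega(t)|$, that is, the distance is additive along the single arc $\Gamma$. This is equivalent to (b).

For (a), note that $-\im T(z)=\int\Pi(z,u)\,\varpi(du)$ with the Poisson kernel $\Pi(z,u)=\im z/|z-u|^2$. The reflection $\sigma$ in a geodesic satisfies $\Pi(\sigma z,u)=|\sigma'(u)|\,\Pi(z,\sigma u)$. Condition \eqref{eq:mirror} can be rewritten as
\begin{equation}\label{eq:odd}
\varpi|_{S_-}=-\sigma_*\bigl(|\sigma'|\,\varpi|_{S_+}\bigr).
\end{equation}
If (a) holds, then $-\im T(z)=\int_{S_+}\bigl(\Pi(z,u)-\Pi(\sigma z,u)\bigr)\varpi(du)$. The integrand is positive on the side of the geodesic that contains $S_+$, and negative on the other side. This gives (b).

Conversely, assume (b) and let $\sigma$ be the reflection in $\Gamma$. The circle of $\Gamma$ separates $S_+$ from $S_-$, by the homotopy above. The Schwarz reflection principle gives $\im T(\sigma z)=-\im T(z)$. A Poisson integral determines its measure on $\widehat\R$, so $\sigma(S)=S$ and $\sigma_*(|\sigma'|\varpi)=-\varpi$. This gives \eqref{eq:odd}, and hence (a).

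\paragraph{End of the proof of Theorem \ref{th:clt}.}
For a real $C^1$ function $g$ on the unit circle, the Douglas formula reads
\[
\sum_{l\ge1}l|\widehat g_l|^2=\frac1{8\pi^2}\oint\!\!\oint\bigl(g(z)-g(w)\bigr)^2\frac{dz\,dw}{(z-w)^2},
\]
and the form $dz\,dw/(z-w)^2$ is positive there. So the sum in \eqref{eq:BD} is given by \eqref{eq:m} with $\B$ replaced by the interior of $\Lambda$ and $z(s)$ replaced by $e^{i\arccos(\xi(s)/2)}$. This curve is a geodesic. Denote the resulting kernels by $G^\xi$ and $m^\xi>0$.

If \eqref{eq:BD} holds for polynomials, it holds for $C^1$ functions by density. Polarizing with functions of disjoint supports gives $m=m^\xi$ almost everywhere, both being extended by zero. By \eqref{eq:one} there is one band, and by \eqref{eq:diag} it is the interior of $\Lambda$. Hence $G=G^\xi$, which is (c).

Conversely, if $\Gamma$ is a geodesic, map it onto the unit semicircle by a real M\"obius map $z\mapsto\zeta$ and put $\xi=\zeta+1/\zeta$. Then $G=G^\xi$, which gives \eqref{eq:BD}. The function $T$ is holomorphic near $|\zeta|=1$ and invariant under $\zeta\mapsto1/\zeta$, so it is an analytic function of $\xi$ near $[-2,2]$. Its derivative does not vanish on $[-2,2]$, since otherwise further arcs of $\Gamma$ would leave the semicircle. So $\xi$ is a diffeomorphism of the closed band onto $[-2,2]$, as required.

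\section{Distance to polynomial ensembles}\label{sec:tv}

It remains to prove Theorem \ref{th:tv}. Suppose that along a subsequence the total variation distance between $\mu_{n,k}$ and some $\nu_n\in\mathcal H$, with Hermitian kernel $L=L_n$, tends to zero. We must show that there is only one band, and that $(\alpha,\beta)$ is a mirror pair if all $\nu_n\in\mathcal O$.

\paragraph{Convergence of cumulants.}
Variances and cumulants $\kappa_r$ now refer to $\nu_n$, and norms are taken on $[0,2+c]$. If the kernel is an orthogonal projection, then by \cite[Lemma 3.2 and (3.5)--(3.6)]{BD14} there are absolute constants $C_r$ with
\begin{equation}\label{eq:cum}
|\kappa_r(X_f)|\le C_r\|f\|_\infty^{r-2}\Var X_f,\qquad r\ge2.
\end{equation}
A general Hermitian kernel satisfies $0\le L\le1$. It is therefore a corner of an orthogonal projection on a larger set of sites, so \eqref{eq:cum} holds for it too. Moreover,
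\begin{align}
\Var X_f&=\frac12\sum_{a,b}\bigl(f(\tfrac an)-f(\tfrac bn)\bigr)^2|L(a,b)|^2+\sum_af(\tfrac an)^2(L-L^2)(a,a)\notag\\
&\le\|f'\|^2_\infty\Var X_{\mathrm{id}}+\|f\|_\infty^2\Var X_1.\label{eq:var}
\end{align}

Let $f$ be a polynomial. By Theorem \ref{th:clt}, $X_f$ minus a suitable constant converges to $\mathcal N(0,\V(f))$ under $\nu_n$. If $\Var X_f$ tended to infinity along a subsequence, then by \eqref{eq:cum} the standardized $X_f$ would converge to $\mathcal N(0,1)$. These two statements are incompatible. So the variance is bounded, all centered moments are bounded by \eqref{eq:cum}, and they converge to the Gaussian ones.

By \eqref{eq:var} and approximation, the same holds for every $f\in C^1$. By polarization, the covariances of $C^1$ statistics converge to the bilinear form of $\V$, and their joint cumulants of order $r\ge3$ tend to zero. When $f_1,\dots,f_r$ have disjoint supports, the joint cumulant is
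\begin{equation}\label{eq:cyc}
(-1)^{r-1}\sum_{\text{$r$-cycles }\chi}\ \sum_{b_1,\dots,b_r\in\Omega}\ \prod_{l=1}^rf_l(b_l/n)\,L(b_l,b_{\chi(l)}).
\end{equation}
For $r=2$ this shows that the measures $m_n=\sum_{a,b}|L(a,b)|^2\delta_{(a/n,b/n)}$ converge vaguely to $m\,ds\,dt$ off the diagonal. Thus $m\ge0$, and by \eqref{eq:one} there is one band. This proves the second assertion of Theorem \ref{th:tv}. By \eqref{eq:diag}, each function $m(s,\cdot)$ has only isolated zeros in $\B$.

\paragraph{A limit of the Christoffel--Darboux formula.}
From now on $\nu_n\in\mathcal O$. Write $[u,u']=u^\top\mathsf Ju'$ for the determinant of two vectors in $\R^2$. The Christoffel--Darboux formula has the form
\[
L(a,b)=\frac{[u_a,u_b]}{[v_a,v_b]},\qquad a\ne b,
\]
with $u_a\in\R^2$ and $v_a=(1,\xi_a)$, where we may take $\xi_a$ increasing. We are free to multiply $u_a$ and $v_a$ by a common scalar, and to apply an element of $SL_2(\R)$ to all $u_a$ or to all $v_a$. Fix $p_0<p_1<p_2$ in $\B$. We can then arrange that
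\[
v_a=(\cos\theta_a,\sin\theta_a),\qquad\theta_0<\dots<\theta_N<\theta_0+\pi,\qquad\theta_{\lfloor np_j\rfloor}=j\pi/3.
\]

By Helly's theorem, $\theta_{\lfloor ns\rfloor}$ converges along a subsequence to a non-decreasing function $\theta(s)$. Put $v=(\cos\theta,\sin\theta)$. On $(p_0,p_1)$, on $(p_1,p_2)$ and to the right of $p_2$, the values of $\theta$ lie in $[0,\frac\pi3]$, $[\frac\pi3,\frac{2\pi}3]$ and $[\frac{2\pi}3,\pi]$ respectively. No direction belongs to all three ranges. So there are two continuity points of $\theta$ in $\B$ at which the vectors $v$ are not parallel. Let $C,C'\subset\B$ be disjoint compact sets, each consisting of a short interval near the first point and a short interval near the second.

On symmetric $2\times2$ matrices consider the form
\[
\langle M,M'\rangle=M_{11}M'_{22}+M_{22}M'_{11}-2M_{12}M'_{12}
\]
of signature $(1,2)$. It satisfies $\langle M,M\rangle=2\det M$, and $\langle M,M'\rangle\ge\lambda_{\min}(M')\tr M$ for $M,M'\ge0$. For the matrix measure $\Sigma_n=\sum_au_au_a^\top\delta_{a/n}$ we have
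\begin{equation}\label{eq:Sn}
\langle\Sigma_n(A),\Sigma_n(A')\rangle=\sum_{a/n\in A,\ b/n\in A'}[v_a,v_b]^2L(a,b)^2.
\end{equation}
Since $m$ has positive integral over every rectangle, $\det\Sigma_n(C)$ and $\det\Sigma_n(C')$ are bounded below.

Use the $SL_2$ freedom in the $u_a$ to make $\Sigma_n(C)$ a scalar matrix. Then \eqref{eq:Sn} gives $\tr\Sigma_n(A)\le\mathrm{const}\cdot m_n(A\times C)$. In particular $\Sigma_n(C')$ is bounded, so its least eigenvalue is bounded below, and also $\tr\Sigma_n(A)\le\mathrm{const}\cdot m_n(A\times C')$. Every point of $\B$ lies outside $C$ or outside $C'$. Hence along a subsequence $\Sigma_n$ converges vaguely on $\B$ to $\Sigma(s)\,ds$, where $\Sigma\ge0$ is locally bounded. The jumps of $\theta$ form a null set, so \eqref{eq:Sn} passes to the limit:
\begin{equation}\label{eq:S}
\langle\Sigma(s),\Sigma(t)\rangle=m(s,t)\,[v(s),v(t)]^2\qquad\text{for almost all }s,t\in\B.
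\end{equation}

\paragraph{Regularity.}
By \eqref{eq:diag} and \eqref{eq:S}, locally $|\sin(\theta(s)-\theta(t))|\le\mathrm{const}\cdot|s-t|$ for almost all $s,t$. A jump of $\theta$ would thus have size $\pi$, which would make the direction of $v$ constant at all continuity points. So $\theta$ is continuous, and the convergence to it is locally uniform.

Let $\mathcal E$ be the smallest linear space containing almost all values of $\Sigma$. It contains the identity matrix, which is proportional to $\int_C\Sigma$, so our form is non-degenerate on $\mathcal E$. Given $s_0\in\B$, choose generic points $t_j\ne s_0$ such that the $\Sigma(t_j)$ are a basis of $\mathcal E$. Solving \eqref{eq:S} with $t=t_j$ expresses $\Sigma(s)$ near $s_0$ as a smooth function of $s$ and $\theta(s)$.

We may therefore take $\Sigma$ continuous, and then \eqref{eq:S} holds for all $s\ne t$. For fixed $s$ its right side is not identically zero, so $\Sigma(s)\ne0$ everywhere. Letting $t\to s$ and using \eqref{eq:diag}, we find that $\theta$ is differentiable and
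\begin{equation}\label{eq:ode}
\theta'(s)=2\pi\sqrt{\det\Sigma(s)}.
\end{equation}
The open set $\mathcal U=\{\det\Sigma>0\}$ is non-empty because $\theta$ is not constant. On $\mathcal U$, \eqref{eq:ode} is a smooth differential equation, so $\theta$ and $\Sigma$ are smooth there.

\paragraph{The third and fourth cumulants.}
For distinct points $s_i\in\B$ write $\Sigma_{(i)}=\Sigma(s_i)$ and $[ij]=[v(s_i),v(s_j)]$. If $[ij]=0$, then \eqref{eq:S} makes $\Sigma_{(i)}$ and $\Sigma_{(j)}$ proportional, as both are positive semidefinite. If all $[ij]\neq0$, take test functions supported near the $s_i$ in \eqref{eq:cyc}. The cycle $(1\,2\dots r)$ then contributes the limit density
\[
\frac{\tr(\Sigma_{(1)}\mathsf J\,\Sigma_{(2)}\mathsf J\cdots\Sigma_{(r)}\mathsf J)}{[12][23]\cdots[r1]},
\]
and for $r\ge3$ the sum of these densities over all cycles vanishes.

For $r=3$ the two cycles contribute equally. The numerator is a non-zero alternating trilinear form on the three-dimensional space of symmetric matrices. So any three values of $\Sigma$ are linearly dependent, and $\dim\mathcal E\le2$. Since $\mathcal E$ contains the identity, after a rotation $\Sigma=\diag(g,\tilde g)$.

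For $r=4$ the numerator now equals $N_{13|24}$, where $N_{ij|kl}=g_ig_j\tilde g_k\tilde g_l+\tilde g_i\tilde g_jg_kg_l$ and $g_i=g(s_i)$, $\tilde g_i=\tilde g(s_i)$. The sum over the six cycles is
\[
2\,\frac{N_{12|34}[12][34]-N_{13|24}[13][24]+N_{14|23}[14][23]}{\prod_{i<j}[ij]}.
\]
By the Laplace expansion, this numerator is the $4\times4$ determinant with rows $(g_iv(s_i),\tilde g_iv(s_i))$. So the determinant vanishes. It also vanishes if some $[ij]=0$, because two rows are then proportional. Hence the four components of $(gv,\tilde gv)$ are linearly dependent functions:
\begin{equation}\label{eq:lin}
g\cdot\tilde\ell(v)=\tilde g\cdot\ell(v)\quad\text{on }\B
\end{equation}
for some linear forms $\ell,\tilde\ell$, not both zero.

\paragraph{Identification of the curve.}
Let $(s_-,s_+)$ be a component of $\mathcal U$, and put $\omega=\sqrt{g/\tilde g}$ on it. By \eqref{eq:S} and \eqref{eq:ode},
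\[
m(s,t)=\frac{\theta'(s)\theta'(t)}{4\pi^2[v(s),v(t)]^2}\left(\frac{\omega(s)}{\omega(t)}+\frac{\omega(t)}{\omega(s)}\right).
\]
There are two cases in \eqref{eq:lin}. If $\ell$ and $\tilde\ell$ are linearly dependent, then $\omega$ is constant, and we put $\widetilde G=-\log|[v(s),v(t)]|$. If they are independent, then $\omega^2=\ell(v)/\tilde\ell(v)$ is a projective coordinate of $v$. So $\omega$ is monotone and
\[
\frac{\theta'(s)\theta'(t)}{[v(s),v(t)]^2}=\frac{(\omega^2)'(s)\,(\omega^2)'(t)}{(\omega^2(s)-\omega^2(t))^2},
\]
and we put $\widetilde G=G_\omega$. In both cases differentiation gives $m=-\frac1{2\pi^2}\partial_s\partial_t\widetilde G$. The function $G-\widetilde G$ is smooth and symmetric on $(s_-,s_+)^2$, and its mixed derivative is zero. Therefore
\[
G(s,t)-\widetilde G(s,t)=\eta(s)+\eta(t)
\]
for some function $\eta$.

For fixed $t$, both $G$ and $\widetilde G$ have finite limits as $s\downarrow s_-$. So $\eta$ has a finite limit $\eta(s_-)$, and $G(s_-,t)-\widetilde G(s_-,t)$ stays bounded as $t\downarrow s_-$. Each of these two terms either vanishes identically or tends to $+\infty$ as $t\downarrow s_-$. The first vanishes exactly when $s_-$ is an end of $\B$. The second vanishes exactly when $\omega$ tends to $0$ or $\infty$ at $s_-$. By boundedness, these two conditions are equivalent.

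If $s_-$ were in $\B$, exactly one of $g,\tilde g$ would vanish at $s_-$, because $\det\Sigma(s_-)=0$ and $\Sigma(s_-)\ne0$. Then $\omega$ would tend to $0$ or $\infty$, a contradiction. So $s_-$ is the left end of $\B$, and in the same way $s_+$ is the right end. It follows that $\omega$ is not constant and that $\eta(s_-)+\eta(t)=0$ for all $t$, whence $\eta=0$. Thus $G=G_\omega$ on the whole band. This is condition (c) of Section \ref{sec:fluct}, so $(\alpha,\beta)$ is a mirror pair and Theorem \ref{th:tv} is proved.

\section*{Conclusion and outlook}

The three theorems of \cite{NNS} have three different ranges of validity. The sine kernel persists for general piecewise smooth specializations \cite{BNNS}. Under Assumption A, the form of the variance persists exactly for mirror pairs. For $n,k\ge2$ the polynomial ensemble, and even the Rayleigh property, persist only for geometric progressions with a common ratio.

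Two questions are not settled here. We have not proved the converse of Theorem \ref{th:tv}, namely that $\dist(\mu_{n,k},\mathcal O)\to0$ for every mirror pair. We also do not know whether the lower bound for the class $\mathcal H$ extends to non-mirror pairs with one band. Finally, the proof of Theorem \ref{th:tv} is by compactness and gives no explicit constant. It would be interesting to express the limit distance through the deviation of $\Gamma$ from a geodesic.

\begin{thebibliography}{99}
\bibitem{BNNS} D.~Betea, A.~Nazarov, P.~Nikitin, T.~Scrimshaw, Limit shapes and fluctuations for $(GL_n,GL_k)$ skew Howe duality, arXiv:2408.11419.
\bibitem{Bi} P.~Biane, Approximate factorization and concentration for characters of symmetric groups, \emph{Int. Math. Res. Not.} (2001), 179--192.
\bibitem{BBL} J.~Borcea, P.~Br\"and\'en, T.~M.~Liggett, Negative dependence and the geometry of polynomials, \emph{J. Amer. Math. Soc.} 22 (2009), 521--567.
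\bibitem{BC} A.~Borodin, I.~Corwin, Macdonald processes, \emph{Probab. Theory Related Fields} 158 (2014), 225--400.
\bibitem{BO} A.~Borodin, G.~Olshanski, Asymptotics of Plancherel-type random partitions, \emph{J. Algebra} 313 (2007), 40--60.
\bibitem{Br} P.~Br\"and\'en, Polynomials with the half-plane property and matroid theory, \emph{Adv. Math.} 216 (2007), 302--320.
\bibitem{BD14} J.~Breuer, M.~Duits, The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles, \emph{Adv. Math.} 265 (2014), 441--484; arXiv:1301.2061.
\bibitem{BD17} J.~Breuer, M.~Duits, Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients, \emph{J. Amer. Math. Soc.} 30 (2017), 27--66.
\bibitem{BG} A.~Bufetov, V.~Gorin, Fluctuations of particle systems determined by Schur generating functions, \emph{Adv. Math.} 338 (2018), 702--781.
\bibitem{BK} A.~Bufetov, A.~Knizel, Asymptotics of random domino tilings of rectangular Aztec diamonds, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 54 (2018), 1250--1290.
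\bibitem{GTW} J.~Gravner, C.~A.~Tracy, H.~Widom, Limit theorems for height fluctuations in a class of discrete space and time growth models, \emph{J. Stat. Phys.} 102 (2001), 1085--1132.
\bibitem{Ho} R.~Howe, Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond, \emph{Israel Math. Conf. Proc.} 8 (1995), 1--182.
\bibitem{Jo} K.~Johansson, Discrete orthogonal polynomial ensembles and the Plancherel measure, \emph{Ann. of Math.} 153 (2001), 259--296.
\bibitem{KLS} R.~Koekoek, P.~A.~Lesky, R.~F.~Swarttouw, \emph{Hypergeometric orthogonal polynomials and their $q$-analogues}, Springer, 2010.
\bibitem{Ma} I.~G.~Macdonald, \emph{Symmetric functions and Hall polynomials}, 2nd ed., Oxford University Press, 1995.
\bibitem{Na} M.~B.~Nathanson, \emph{Additive number theory: inverse problems and the geometry of sumsets}, Springer, 1996.
\bibitem{NNS} A.~Nazarov, P.~Nikitin, D.~Sarafannikov, Skew Howe duality and $q$-Krawtchouk polynomial ensemble, arXiv:2208.10331.
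\bibitem{NPS} A.~Nazarov, O.~Postnova, T.~Scrimshaw, Skew Howe duality and limit shapes of Young diagrams, arXiv:2111.12426.
\bibitem{Ni} P.~Nikitin, The fixed-$q$ edge limit of the $q$-Krawtchouk ensemble, arXiv:2609.24149.
\bibitem{Ok} A.~Okounkov, Infinite wedge and random partitions, \emph{Selecta Math.} 7 (2001), 57--81.
\end{thebibliography}

\end{document}
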